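# Which Deferral Surrogates Survive Varying Experts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based Learning-to-Defer (L2D) handles a varying pool of experts by masking: one score vector is trained with a multiclass surrogate restricted to the available actions. The known regret guarantees assume that a minimizability gap vanishes. We ask which surrogates learn the optimal routing when this assumption is not granted. We answer for all convex, symmetric, shift-invariant losses, smooth or not. Such a loss is consistent under every availability distribution exactly when its gap always vanishes, and this happens exactly when it is a strictly proper loss composed with a softmax. Among these losses, cross-entropy has the best normalized calibration function at every accuracy. A differentiable sum loss without the softmax link is consistent exactly when availabilities are pairwise independent. The constrained hinge loss fails with a single expert: it can learn never to consult a free, infallible expert who is present half of the time.

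## 1 INTRODUCTION

An L2D system either predicts a label or passes the input to an expert (Madras et al., 2018). In the score-based approach, each label and each expert receives a score, and the largest score wins (Mozannar and Sontag, 2020). Dang et al. (2026) extend this approach to experts who come and go. They mask the absent experts, apply a standard multiclass surrogate to the remaining scores, and convert surrogate regret into deferral regret.

Masking costs nothing for the true loss, because ranking the actions by expected reward is optimal for every team of available experts. The surrogate is another matter. Each team may prefer different numerical scores, and training settles on a compromise. The compromise may rank the actions incorrectly even though the surrogate is consistent for each team separately. The true-regret rates of Dang et al. exclude this conflict by assuming a zero minimizability gap.

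We ask: *for which surrogates does the compromise always route correctly, and is a zero gap necessary?*

We make four contributions. (**i**) We show that every convex constrained loss fails with one intermittent expert, and that the algorithm of Dang et al. can then suffer linear regret. (**ii**) We prove that consistency under all availability distributions forces both a zero gap and the softmax link. (**iii**) We determine the best calibration function among the consistent losses. (**iv**) For differentiable sum losses, we decide consistency under each individual availability distribution and prove a transfer bound with no gap term.

## 2 RELATED WORK

**Learning-to-Defer.** Consistent surrogates for a fixed pool are given by Mozannar and Sontag (2020), Verma et al. (2023) and Mao et al. (2024). Liu et al. (2026) and Montreuil et al. (2026a) study underfitting and coupling between scores when there are several experts. Mou et al. (2026) prove consistency of a softmax surrogate for a drifting expert. Montreuil et al. (2026b) allow varying experts under linear models of the risks. To our knowledge, the surrogates that remain consistent under masking have not been characterized.

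**Choice and Ranking.** That softmax behaves well under restriction to subsets is classical (Luce, 1959; McFadden, 1978). In bipartite ranking, Menon and Williamson (2016) show that optimal pair scores decompose into individual scores for all distributions only under a logit link; see also Uematsu and Lee (2017). These results are the closest relatives of the implication from a zero gap to softmax. We start from the weaker requirement that the *decisions* be correct, and derive the zero gap. Differentiable pairwise losses are known to preserve order (Zhang, 2004; Gao and Zhou, 2015), and the positive half of Theorem 6.2 adapts that argument. Perturbing a tie to expose inconsistency is an idea from Duchi et al. (2010) and Calauzènes et al. (2012).

**Surrogate Theory.** Williamson et al. (2016) study proper losses composed with links. Frongillo and Waggoner (2021) prove a square-root barrier for regret transfer, assuming smoothness and local strong convexity. Here a barrier follows from consistency itself. Our use of linear dependencies among subgradients follows Ramaswamy and Agarwal (2016).

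## 3 PRELIMINARIES

**Rewards and Teams.** Fix an input. There are $n\ge2$ labels and $n_e$ experts, giving $N=n+n_e$ actions. The *reward* $s_a$ of a label is its conditional probability. The reward of an expert is one minus its expected cost. We take all rewards in $(0,1]$, and the label rewards sum to one.

A *team* $A$ is a set of experts. Its active set $\overline{\mathcal Y}_A$ consists of all labels and the experts in $A$. Given scores $u\in\mathbb R^N$, the learner selects an active action with the largest score.

**Surrogates.** We consider one multiclass loss for each number of active actions.

**Definition 3.1 (Admissible Surrogate).** A family $\varphi=(\varphi_K)_{K\ge2}$, with $\varphi_K:\mathbb R^K\times[K]\to[0,\infty)$, is *admissible* if each $\varphi_K$ is convex in the scores, unchanged when a constant is added to all scores, and unchanged when the scores and the target are permuted together.

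No relation between different $K$ is assumed. Every convex example of Dang et al. is admissible and has one of the following forms:

- cross-entropy, $\varphi_K(u,a)=\log\sum_b e^{u_b-u_a}$;
- a *sum loss*, $\varphi_K(u,a)=\sum_{b\ne a}\psi(u_a-u_b)$, with $\psi\ge0$ convex and non-increasing;
- a *constrained loss* (Lee et al., 2004), $\varphi_K(u,a)=\sum_{b\ne a}\chi(u_b-\bar u)$, with $\chi\ge0$ convex and non-decreasing.

Here $\bar u$ is the mean active score, and subtracting it is the projection used by Dang et al. Their algorithm takes $\chi(t)=(1+t)_+$.

For $s\in(0,\infty)^K$, write
$$F_K(u;s)=\sum_a s_a\varphi_K(u,a),\qquad H_K(s)=\inf_uF_K(u;s),\qquad M_K(s)=\arg\min_uF_K(u;s).$$
The conditional surrogate deferral risk of team $A$ is $F_A(u)$, obtained by applying $F_{n+|A|}$ to the active scores and rewards.

## 4 EXTENDING CONSISTENCY TO VARYING AVAILABILITY

### 4.1 Problem Formulation

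The team is drawn from an *availability law* $\mu$. This law may depend on the input. Given the input, the rewards do not depend on the team. Define
$$\Delta_\ell(u)=\mathbb E_{A\sim\mu}\Big[\max_{a\in\overline{\mathcal Y}_A}s_a-s_{\hat a(u,A)}\Big],\qquad 
\Delta_\Phi(u)=\mathbb E_\mu F_A(u)-\inf_v\mathbb E_\mu F_A(v),$$
where $\hat a(u,A)$ is the selected action and ties are resolved against the learner. The per-round version of the minimizability gap is
$$\mathcal M(\mu,s)=\inf_u\mathbb E_\mu F_A(u)-\mathbb E_\mu\inf_uF_A(u).$$

**Definition 4.1 (Availability Consistency).** A surrogate is *consistent under $\mu$* if, for every reward vector, $\Delta_\Phi(u^k)\to0$ implies $\Delta_\ell(u^k)\to0$. It is *availability-consistent* if this holds for all $n$, $n_e$ and $\mu$.

A point mass $\mu$ gives ordinary consistency for a fixed team. The tie rule does not affect the definition, because a tie can be broken at arbitrarily small surrogate cost.

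### 4.2 Failure of Constrained Losses

The constrained hinge loss has a linear calibration function for every fixed team. This does not protect it.

**Proposition 4.2 (A Perfect Expert Is Ignored).** Take a constant input, two labels with probabilities $4/5$ and $1/5$, and one expert of cost zero. Let the expert be present independently with probability $1/2$ on each round. No minimizer of the constrained hinge risk ever defers. For any fixed norm bound $B\ge\sqrt2$, Algorithm 1 of Dang et al., tuned as in their Theorem 6.3, has expected true deferral regret at least $T/10-O(T^{2/3})$.

The gap is positive in this instance, so their theorems are not contradicted. Replacing the hinge by another convex function does not help.

**Proposition 4.3.** With two labels and one expert, every convex constrained loss is inconsistent under some availability law.

Both proofs are in Appendix B.

## 5 CHARACTERIZATION OF CONSISTENT SURROGATES

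We say that $\varphi$ has the *softmax link* with temperature $\tau>0$ if
$$M_K(s)=\tau\log s+\mathbb R\mathbf 1\qquad\text{for all }s\in(0,\infty)^K\tag{1}$$
and all $K\ge2$. Equivalently, each $\varphi_K$ is a strictly proper loss on the open simplex, evaluated at $\mathrm{softmax}(u/\tau)$.

**Theorem 5.1 (Characterization).** For an admissible surrogate, the following are equivalent.

1. It is availability-consistent.
2. It is consistent for each fixed team, and $\mathcal M(\mu,s)=0$ for all $\mu$ and $s$.
3. It has the softmax link.

Moreover, suppose only that it is consistent with two labels and $n_e\ge2$ experts under all laws supported on at most two teams. Then (1) holds, with a common $\tau$, for all $K\le n_e+1$.

The proof, in Appendix C, introduces an expert whose reward equals that of the better label. Consistency forces the two scores to tie. The label also takes part in a second team, while its twin does not. By symmetry, the tie can survive only if that second team exerts no pull on the label. All teams must therefore agree on the difference between the label scores, and this leads to Cauchy's functional equation.

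The model of Dang et al. also lets rewards depend on the team. At that level of generality no admissible surrogate works.

**Corollary 5.2 (Informative Availability).** If rewards may depend on the team, every admissible surrogate is inconsistent on some instance in which a single score vector routes all teams optimally.

## 6 REGRET TRANSFER BOUNDS

### 6.1 Arbitrary Availability

Let $\zeta_\varphi(\varepsilon)$ be the infimum of $\Delta_\Phi(u)$ over all $n,n_e,\mu,s,u$ with $\Delta_\ell(u)\ge\varepsilon$. A larger $\zeta_\varphi$ means a better transfer. For $0\le\varepsilon<1$, put
$$\zeta(\varepsilon)=(1-\varepsilon)\log(1-\varepsilon)-(2-\varepsilon)\log(1-\varepsilon/2).$$

**Theorem 6.1 (Optimal Transfer).** Let $\varphi$ be admissible and availability-consistent, with temperature $\tau$. Then $\zeta_\varphi(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$. Suppose also that
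$$|\varphi_K(u+d,a)-\varphi_K(u,a)|\le L(\max d-\min d)$$
for all $K,u,d,a$. Then
$$\zeta_\varphi(\varepsilon)\le\tau L\,\zeta(\varepsilon)\qquad\text{for all }0<\varepsilon<1.$$
Cross-entropy has $\tau=L=1$ and attains equality for every $\varepsilon$.

The product $\tau L$ is a natural normalization: it is proportional to the scale of the loss and invariant under rescaling of the scores. The proof is in Appendix D.

Thus linear calibration is incompatible with availability consistency for admissible losses. Since $\zeta(\varepsilon)\ge\varepsilon^2/4$, cross-entropy satisfies $\Delta_\ell\le2\sqrt{\Delta_\Phi}$ for every pool and every law.

### 6.2 Pairwise Independent Availability

Call $\mu$ *pairwise independent* if the events $\{j\in A\}$ are pairwise independent. In this subsection, $\varphi$ is a sum loss whose function $\psi$ is differentiable with $\psi'(0)<0$.

**Theorem 6.2 (Dichotomy for Sum Losses).** Fix any $n\ge2$, $n_e$ and $\mu$. The sum loss is consistent under $\mu$ if and only if at least one of the following holds:

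1. $\mu$ is pairwise independent;
2. for some $\tau>0$, $\psi'(-t)=e^{t/\tau}\psi'(t)$ for all $t$.

In the second case the loss has the softmax link.

A single correlated pair of experts, however weakly correlated, therefore breaks every such loss that lacks the softmax link.

**Theorem 6.3 (Gap-Free Transfer).** Suppose that $\mu$ is pairwise independent and $\psi'$ is $\beta$-Lipschitz. With $\overline K=\mathbb E_\mu|\overline{\mathcal Y}_A|$, every $u$ satisfies
$$\Delta_\ell(u)\le\frac{10}{|\psi'(0)|}\sqrt{\beta\,\overline K\,\Delta_\Phi(u)}.$$

The bound involves neither the gap nor the smallest availability probability. By Cauchy–Schwarz it extends to any online learner that chooses its scores before the team is drawn:
$$\sum_{t\le T}\Delta_\ell(u_t)\le \frac{10}{|\psi'(0)|}\Big(\beta NT\sum_{t\le T}\Delta_\Phi(u_t)\Big)^{1/2}.$$
Both theorems are proved in Appendix E, which also shows that the gap can be positive here.

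## 7 EXAMPLES

The results classify all the convex losses listed by Dang et al.

| Surrogate | Laws under which it is consistent | Gap always zero |
|---|---|---|
| Cross-entropy ($\tau=1$) | All | Yes |
| Exponential, comp-sum or sum form ($\tau=1/2$) | All | Yes |
| Sum squared hinge | Exactly the pairwise independent ones | No |
| Constrained hinge or squared hinge | Not even all one-expert laws | No |

**Remark 7.1 (Scope).** Convexity cannot be dropped from Theorem 5.1. For the loss $1-\mathrm{softmax}(u)_a$, the scores $u=\lambda s$ become optimal for all teams as $\lambda\to\infty$, and the loss is availability-consistent. Losses that treat labels and experts differently, such as the one-vs-all loss of Verma et al. (2023), fall outside Definition 3.1. Finally, necessity in Theorem 5.1 is proved through two-label problems. We do not claim it for a loss that is only required to work for one fixed $n\ge3$.

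## 8 CONCLUSION

For admissible surrogates, a zero minimizability gap is necessary for correct routing under arbitrary availability, and it singles out the softmax link. Within that class, cross-entropy has the optimal normalized transfer. Pairwise independence admits further losses, whereas team-dependent rewards admit none. Describing all admissible losses that are consistent under independent availability remains open.

## A Auxiliary Lemmas

Scores are taken modulo constants, and experts who are never available are discarded. Rescaling $s$ changes no minimizer. We may therefore use any positive vector in which no expert's reward exceeds the total reward of the labels. Every $s\in(0,\infty)^K$ has this form once a largest coordinate and one other coordinate are declared to be the labels.

**Lemma A.1.** Suppose $\varphi$ is consistent for a fixed team with two labels and $K-2$ experts. For every $s\in(0,\infty)^K$:

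1. each $u\in M_K(s)$ satisfies $\arg\max u\subseteq\arg\max s$;
2. $F_K(\cdot;s)$ is coercive, locally uniformly in $s$.

*Proof.* The first claim is consistency applied to a constant sequence.

If coercivity fails, $F_K(\cdot;s)$ is bounded along a ray with non-constant direction $d$. So is each $\varphi_K(\cdot,a)$, which by convexity is then non-increasing in direction $d$ from every point. Choose $s'$ whose unique largest coordinate lies outside $\arg\max d$. Adding large multiples of $d$ to a minimizing sequence for $s'$ gives a minimizing sequence that always errs, a contradiction. Local uniformity follows from $F_K(u;s)\ge(\min s)F_K(u;\mathbf 1)$. ∎

Hence the sets of minimizers are non-empty, convex and compact. If $s^k\to s$, minimizers for $s^k$ have a subsequence converging to a minimizer for $s$. The same holds for mixtures of teams, since all teams share the labels.

For $t\in\mathbb R$, define
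$$W(t)=\{w:(w,0,w)\in M_3(e^t,1,e^t)\}.$$
Under Lemma A.1 with $K=3$, this is a compact interval. It is non-empty because the first and third scores of a minimizer can be averaged. For $t\neq0$, its elements have the strict sign of $t$.

**Lemma A.2 (Twin Lemma).** Let $A$ be a team of $K-2$ experts and let $j\notin A$. Suppose that, with two labels, $\varphi$ is consistent under all laws supported on $\{A,\{j\}\}$. Let $s\in(0,\infty)^K$ satisfy $s_a>s_b$ and $s_a+s_b\ge\max s$. Then some $u\in M_K(s)$ has
$$u_a-u_b\in W\big(\log(s_a/s_b)\big).$$

*Proof.* By symmetry, take $a=1$ and $b=2$ to be the labels, and assign the other rewards to $A$. Give expert $j$ the reward $r$, close to $s_1$. For $\lambda>0$, the function
$$E_{\lambda,r}(u)=\lambda F_A(u)+F_3(u_1,u_2,u_j;\,s_1,s_2,r)$$
is proportional to the surrogate risk of a permitted law.

*Step 1: a tied minimizer.* By consistency, minimizers of $E_{1,r}$ have $u_j>u_1$ when $r>s_1$, and $u_j<u_1$ when $r<s_1$. Take limits from both sides and then a convex combination. This gives a minimizer $u$ of $E_{1,s_1}$ with $u_j=u_1$. Label 2 is suboptimal, so $u_j=u_1>u_2$.

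*Step 2: optimality.* There are subgradients $f\in\partial F_A(u)$ and $g^i\in\partial\varphi_3((u_1,u_2,u_j),i)$, for $i\in\{1,2,j\}$, such that
$$f+g=0,\qquad g=s_1g^1+s_2g^2+s_1g^j.$$
Since $F_A$ does not involve $u_j$, we have $g_j=0$. By shift invariance, the coordinates of every subgradient sum to zero. Hence $g=\gamma(e_1-e_2)=-f$ for some $\gamma$.

*Step 3: $\gamma=0$.* Suppose otherwise. Let $\sigma$ swap coordinates $1$ and $j$. It fixes $(u_1,u_2,u_j)$. By symmetry, for $\eta\in[0,1]$,
$$g^i_\eta=(1-\eta)g^i+\eta\,\sigma g^{\sigma(i)}$$
is again a subgradient of $\varphi_3(\cdot,i)$ there. Therefore
$$G=(1-\eta)g+\eta\,\sigma g+\delta g^j_\eta$$
is a subgradient of $F_3(\cdot;s_1,s_2,s_1+\delta)$. Its $j$-th coordinate is $\eta\gamma+\delta(g^j_\eta)_j$.

We can make this coordinate vanish with $\eta$ and $\delta\ne0$ arbitrarily small. If $(g^j)_j=0$, take $\eta=0$. Otherwise take a small $\eta>0$ and $\delta=-\eta\gamma/(g^j_\eta)_j$.

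Then $G=\gamma'(e_1-e_2)$ with $\lambda:=\gamma'/\gamma>0$, and $\lambda f+G=0$. So $u$ minimizes $E_{\lambda,s_1+\delta}$. In team $\{j\}$, actions $1$ and $j$ share the top score but now have different rewards. This contradicts consistency.

Thus $f=g=0$, and $u$ minimizes both terms of $E_{1,s_1}$. ∎

**Lemma A.3.** Let $h:(0,\infty)\to\mathbb R$ be measurable and locally bounded. Suppose $h(t+t')=h(t)+h(t')$ for almost all $t,t'>0$ with $e^t<1+e^{-t'}$. Then $h(t)=\tau t$ almost everywhere, for some $\tau$.

*Proof.* For every $R$, the region contains a rectangle $(0,\delta)\times(0,R)$. Apply $\partial_t-\partial_{t'}$ there in the sense of distributions. This gives $h'(t)=h'(t')$, so $h'$ is constant on $(0,R)$. Hence $h$ agrees almost everywhere with an affine function, and the equation makes its intercept zero. ∎

## B Proofs for Constrained Losses

### B.1 Proof of Proposition 4.2

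The rewards are $(4/5,1/5,1)$. Put
$$x=1-\tfrac12(u_1-u_2),\qquad y=1+u_2-\tfrac13(u_1+u_2+u_3).$$
Expanding the two team risks gives
$$\begin{aligned}10\,\mathbb E_\mu F_A(u)&=(2-x)_++4x_++6(2-2x+y)_++9y_++5(1+2x-2y)_+\\&\ge19+(4x_+-3x)+(9y_+-4y)\\&\ge19+|x|+4|y|.\end{aligned}$$
Equality holds at $x=y=0$, so the unique minimizer is $u^*=(1,-1,0)$. Deferral requires $u_1-u_3=1-4x+3y\le0$. This forces $|x|+4|y|\ge1/4$, and hence $\Delta_\Phi(u)\ge1/40$.

Theorem 6.3 of Dang et al. states that, for fixed problem parameters, their algorithm has expected surrogate regret $O(T^{2/3})$ on every fixed sequence. Its exploration rates are $\gamma_t=\min\{1/2,t^{-1/3}\}$. The comparator class contains $u^*$ as a bias vector, and the scores $u_t$ are independent of $A_t$. Averaging over the teams gives $\sum_t\mathbb E\Delta_\Phi(u_t)=O(T^{2/3})$.

The expected number of deferrals, including exploration, is therefore $O(T^{2/3})$. The class also contains a hypothesis that ranks the actions correctly. Against it, the learner loses at least $1/5$ whenever it ignores a present expert, and gains nothing on other rounds. ∎

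### B.2 Proof of Proposition 4.3

Suppose the loss is consistent under all one-expert laws. Apply Lemma A.2 with $A=\emptyset$ and $s=(x,1)$, where $x>1$. Some $w>0$ minimizes both
$$\chi(w/2)+x\chi(-w/2)\qquad\text{and}\qquad(x+1)\chi(w/3)+x\chi(-2w/3).$$
For suitable subgradients, written $\chi'$, this means $\chi'(w/2)=x\chi'(-w/2)$ and $(x+1)\chi'(w/3)=2x\chi'(-2w/3)$. Let $\chi'_+(0)$ be the right derivative at zero. Monotonicity gives
$$\chi'_+(0)\le\chi'(w/3)\le2\chi'(-w/2)=\frac{2\chi'(w/2)}{x},\qquad \chi'(w/3)\le2\chi'_+(0).$$

Let $x\to\infty$. If $w$ stays bounded, so does $\chi'(w/2)$. If $w$ is unbounded, the second inequality shows that $\chi'$ is bounded everywhere. In both cases $\chi'_+(0)=0$. Then $\chi$ is minimal at zero, and $u=0$ minimizes every risk. This contradicts consistency. ∎

## C Proof of the Characterization (Theorem 5.1)

Statement 3 implies statement 2. Indeed, $\tau\log s$ minimizes all team risks at once, and minimizing sequences of a finite convex function with a unique minimizer converge to it.

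Statement 2 implies statement 1, because with a zero gap $\Delta_\Phi$ is the average of the teams' excess risks.

It remains to prove the last assertion of the theorem. That assertion shows that statement 1 implies statement 3, since $\tau$ is determined by $\varphi_2$. Throughout, $K\le n_e+1$, so Lemmas A.1 and A.2 apply.

A *chord* through $s$ is a set $\{s+\theta z:\theta\in\mathbb R\}\cap(0,\infty)^K$, where $z\ne0$ and $\sum_az_a=0$. Each of its two endpoints has a zero coordinate.

**Lemma C.1.** The set $M_K$ is constant along some chord through $s$ in either of the following cases:

1. at some $u$ there are $g^a\in\partial\varphi_K(u,a)$ such that $Z=\{z:\sum_az_ag^a=0\}$ contains $s$ and has dimension at least two;
2. $H_K$ is differentiable at $s$, and $M_K(s)$ is not a single point.

*Proof.* In the first case, choose a non-zero $z\in Z$ with zero sum. Then $u$ minimizes the risk at both endpoints of the chord. The risk at any point of the chord is a positive combination of the two endpoint risks. Its minimizers are therefore exactly their common minimizers.

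In the second case, $\varphi_K(v,\cdot)$ is a supergradient of $H_K$ at $s$ for each $v\in M_K(s)$. So every $\varphi_K(\cdot,a)$ is constant on $M_K(s)$. Let $u$ be the midpoint of a segment in $M_K(s)$ with non-constant direction $d$. Choose subgradients at $u$ with $\sum_as_ag^a=0$. They are all orthogonal to $\mathbf 1$ and $d$, so they span at most $K-2$ dimensions. The first case applies. ∎

**Step 1: $W(t)$ is a single point for all but countably many $t$.** The interval $W(t)$ is the set of minimizers of $e^t\alpha_1(w)+\alpha_2(w)$, for two fixed convex functions $\alpha_1,\alpha_2$. Suppose $W(t)$ and $W(t')$ share a non-degenerate interval for some $t\ne t'$. Both functions are then constant, and hence minimal, on that interval. It thus lies in every $W(t'')$, contradicting the sign property. So the intervals have disjoint interiors, which proves the claim.

Let $h(t)=\min W(t)$. This function is locally bounded, lower semicontinuous, and positive for $t>0$.

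**Step 2: $h$ is linear.** Let $K=3$, and suppose $s_1>s_2>s_3$ and $s_1<s_2+s_3$. We claim that $M_3$ cannot be constant along a chord through $s$.

If it were, Lemma A.1 would give a coordinate that is largest along the whole chord. Each endpoint has at most two non-zero coordinates, so this coordinate would carry at least half of the total at both endpoints. It would then do so at $s$, which is false.

The concave function $H_3$ is differentiable almost everywhere. By Lemma C.1, $M_3(s)$ is a single point $u$ for almost every such $s$. Lemma A.2 applies to all three pairs of coordinates. Put $t=\log(s_1/s_2)$ and $t'=\log(s_2/s_3)$. By Step 1, almost everywhere,
$$h(t+t')=u_1-u_3=(u_1-u_2)+(u_2-u_3)=h(t)+h(t').$$
The condition $s_1<s_2+s_3$ reads $e^t<1+e^{-t'}$. Lemma A.3 now gives $\tau>0$ such that $W(t)=\{\tau t\}$ for almost every $t>0$.

**Step 3: $M_K$ is never constant along a chord.** Suppose it equals $M$ along one. By Lemma A.1, some coordinate $a$ is largest throughout the chord. Some coordinate $b$ tends to zero at one end, so $\log(s_a/s_b)$ takes all sufficiently large values. By Lemma A.2 and Step 2, $u_a-u_b$ is unbounded on $M$. This contradicts compactness.

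**Step 4: $\tau\log s\in M_K(s)$.** By Step 3 and Lemma C.1, $M_K(s)$ is a single point for almost every $s$. Apply Lemma A.2 to the largest coordinate and each other coordinate in turn. For almost every $s$, this identifies the point as $\tau\log s$. The inequality $F_K(\tau\log s;s)\le F_K(v;s)$ then extends to all positive $s$ by continuity.

**Step 5: uniqueness.** We first show that the losses are differentiable. Write $s(v)=e^{v/\tau}$ and fix $u$. At almost every $v$, all the losses are differentiable, and Step 4 gives
$$\nabla F_K(v;s(u))=\sum_a\big(s_a(u)-s_a(v)\big)\nabla\varphi_K(v,a).$$
The right side is $O(\|v-u\|)$ near $u$. Hence $F_K(\cdot;s(u))$ is differentiable at $u$, and so is each of its convex summands.

Now suppose $u\in M_K(s)$ and $s(u)$ is not proportional to $s$. For the gradients at $u$, the space $Z$ of Lemma C.1 contains both $s$ and $s(u)$. This contradicts Step 3, and (1) follows. ∎

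**Proof of Corollary 5.2.** Suppose $\varphi$ lacks the softmax link. Theorem 5.1 supplies an instance on which it is inconsistent, and $u=s$ routes that instance optimally.

Otherwise take two equally likely labels and three teams. Teams $\{1\}$ and $\{2\}$ each have probability $(1-\theta)/2$, with expert rewards $0.9$ and $0.8$ respectively. Team $\{1,2\}$ has probability $\theta$ and expert rewards $(0.6,0.7)$. Ranking expert 2 first and expert 1 second is optimal for all three teams. As $\theta\to0$, however, the surrogate minimizers converge to $\tau\log(0.5,0.5,0.9,0.8)$. For small $\theta>0$ they misroute the third team. ∎

## D Proof of the Optimal Transfer (Theorem 6.1)

Let $D(x,y)=x\log(x/y)-x+y$ and $m=1-\varepsilon/2$. Then
$$\zeta(\varepsilon)=D(1,m)+D(1-\varepsilon,m).$$
Also $\zeta(0)=\zeta'(0)=0$ and $\zeta''(\varepsilon)=1/((1-\varepsilon)(2-\varepsilon))\ge1/2$.

**Upper bound.** By (1), $\varphi_K(\tau\log s,\cdot)$ is a supergradient of $H=H_K$ that depends continuously on $s$. It is therefore the gradient. If $s'$ differs from $s$ only in coordinate $i$, integrating the Lipschitz bound gives
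$$H(s')\ge H(s)+\partial_iH(s)(s_i'-s_i)-\tau L\,D(s_i',s_i).\tag{2}$$

We will change two coordinates, chosen so that they barely interact. Take a fixed team with two equally likely labels and experts $a,b_1,\dots,b_k$. Let $s^i(x)$ assign reward $x$ to $a$, reward $1-\varepsilon$ to $b_1,\dots,b_i$, and reward $m$ to the other experts. Define
$$I_i=H(s^i(1))-H(s^i(m))=\int_m^1\varphi_K(\tau\log s^i(x),a)\,dx.$$
The Lipschitz bound gives
$$|I_k-I_0|\le C:=\frac\varepsilon2\,\tau L\log\frac m{1-\varepsilon}.$$
Hence $I_i\ge I_{i-1}-C/k$ for some $i\in[k]$.

Set $s^\circ=s^{i-1}(m)$ and $u=\tau\log s^\circ$, and let the true rewards be $s=s^i(1)$. Applying (2) twice at $s^\circ$,
$$\begin{aligned}H(s)&\ge H(s^i(m))+H(s^{i-1}(1))-H(s^\circ)-C/k\\&\ge H(s^\circ)+\langle\nabla H(s^\circ),s-s^\circ\rangle-\tau L\zeta(\varepsilon)-C/k\\&=F_K(u;s)-\tau L\zeta(\varepsilon)-C/k.\end{aligned}$$
Expert $b_i$ has a top score under $u$, so $\Delta_\ell(u)\ge\varepsilon$. Letting $k\to\infty$ proves the bound.

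Without a uniform $L$, take $k=1$ and $\varepsilon\le1/2$. All scores used lie in a fixed compact set, on which $\varphi_4$ is Lipschitz. Both $\zeta(\varepsilon)$ and $C$ are $O(\varepsilon^2)$, so $\zeta_\varphi(\varepsilon)=O(\varepsilon^2)$.

**Cross-entropy.** Its gradient is $\mathrm{softmax}(u)-e_a$, so $L=1$ is valid. The lower bound is the standard two-coordinate calculation (cf. Zhang, 2004).

In a given team, let $q$ be the active softmax vector, scaled to have the same total as the active rewards. The excess risk is $\sum_iD(s_i,q_i)$. Suppose $b$ is selected, $a$ is optimal, and $\delta=s_a-s_b>0$. Then $q_b\ge q_a$. Under this constraint, $D(s_a,q_a)+D(s_b,q_b)$ is smallest at $q_a=q_b=(s_a+s_b)/2$. Its value there is $s_a\zeta(\delta/s_a)\ge\zeta(\delta)$, by convexity and $s_a\le1$.

The gap is zero, so Jensen's inequality over teams gives $\Delta_\Phi\ge\zeta(\Delta_\ell)$. ∎

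## E Proofs for Sum Losses (Theorems 6.2 and 6.3)

Let $\kappa=-\psi'$. This function is continuous, non-negative and non-increasing, with $\kappa(0)>0$. Let $\pi_a$ be the probability that action $a$ is active, and $\pi_{ab}$ the probability that both $a$ and $b$ are. The averaged risk and its gradient are
$$F(u)=\sum_{a\ne b}\pi_{ab}s_a\psi(u_a-u_b),\qquad\partial_aF=\sum_{b\ne a}\pi_{ab}J_{ab},$$
where
$$J_{ab}=s_b\kappa(u_b-u_a)-s_a\kappa(u_a-u_b)=-J_{ba}.$$
We use three facts.

- **(F1)** $F$ is coercive, locally uniformly in $s$. Indeed, $\psi(t)\to\infty$ as $t\to-\infty$, and every action is paired with a label.
- **(F2)** If $\pi_{ab}>0$, then $J_{ab}$ has the same value at all minimizers. Indeed, every summand of $F$ is affine between two minimizers, so its derivative is the same at both.
- **(F3)** $J_{ab}=0$ if and only if $\Lambda(u_a-u_b)=\log(s_a/s_b)$, where $\Lambda(t)=\log(\kappa(-t)/\kappa(t))$. The function $\Lambda$ is odd, non-decreasing and continuous into $[-\infty,\infty]$.

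### E.1 Sufficiency

Suppose $\Lambda(t)=t/\tau$. At $u=\tau\log s$ all $J_{ab}$ vanish, so this point minimizes every team risk. It is the only minimizer, by (F2) and (F3). Theorem 5.1 gives consistency.

Suppose instead that $\mu$ is pairwise independent. Then $\pi_{ab}=\pi_a\pi_b$ for all distinct actions, including labels. Hence $\partial_aF=\pi_aG_a$, where $G_a=G(u_a,s_a)$ and
$$G(t,r)=\sum_i\pi_i\big[s_i\kappa(u_i-t)-r\kappa(t-u_i)\big].$$
The term $i=a$ may be included because it vanishes. The function $G$ is non-decreasing in $t$.

Put $P_a=\min\{1,\sum_{i:u_i\ge u_a}\pi_i\}$. Whenever $s_a>s_b$ and $u_b\ge u_a$,
$$G_b-G_a\ge G(u_a,s_b)-G(u_a,s_a)\ge\kappa(0)P_a(s_a-s_b)>0.\tag{3}$$
At a minimizer all $G_a$ vanish, so $s_a>s_b$ implies $u_a>u_b$. By (F1), the same holds eventually along every minimizing sequence. This proves consistency.

### E.2 Proof of Theorem 6.3

Let $V=\sum_a\pi_aG_a^2$. Since $s_a\le1$ and $\sum_{a,b}\pi_a\pi_b(d_a-d_b)^2\le2\overline K\sum_a\pi_ad_a^2$, smoothness gives
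$$F(u+d)\le F(u)+\sum_a\pi_aG_ad_a+\beta\overline K\sum_a\pi_ad_a^2.$$
Taking $d_a=-G_a/(2\beta\overline K)$ yields $V\le4\beta\overline K\Delta_\Phi(u)$.

Fix an optimal action for each team. Let $\nu_{ab}$ be the probability that this action is $a$ while a suboptimal action $b$ is selected. Then
$$\nu_{ab}\le\pi_a\pi_b,\qquad\sum_b\nu_{ab}\le\pi_aP_a,\qquad\sum_a\nu_{ab}\le\pi_b,\qquad\sum_{a,b}\nu_{ab}\le1.$$
Sorting the actions by decreasing score shows that
$$\sum_{a:P_a<1}\pi_aP_a^{-1/2}\le\int_0^1x^{-1/2}dx=2.$$
Separating the terms with $P_a=1$ from the others, we obtain
$$\sum\nu_{ab}P_a^{-3/2}\le3,\qquad\sum\nu_{ab}G_a^2P_a^{-1/2}\le V,\qquad\sum\nu_{ab}G_b^2P_a^{-1/2}\le3V.$$
By (3) and Cauchy–Schwarz,
$$\kappa(0)\Delta_\ell(u)\le\sum\nu_{ab}\frac{|G_a|+|G_b|}{P_a}\le(\sqrt3+3)\sqrt V\le10\sqrt{\beta\overline K\Delta_\Phi(u)}.\qquad∎$$

### E.3 Necessity

Suppose the loss is consistent under $\mu$, and that two experts $j,k$ have $\pi_{jk}\ne\pi_j\pi_k$. Fix $t,t'>0$. Give label 2 the reward $e^{-t}$ and expert $k$ the reward $e^{-t-t'}$. Give all other actions the reward $1$, and call them *top* actions. The label total exceeds one, so this vector and its small perturbations are valid after rescaling.

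Let $a,b$ be top actions with $\pi_{ab}>0$. Raising $s_a$ slightly makes $a$ uniquely optimal, so consistency forces $u_a>u_b$. In the limit we obtain a minimizer with $u_a\ge u_b$. Symmetrically, some minimizer has $u_a\le u_b$. By convexity, some minimizer has $u_a=u_b$. Hence $J_{ab}=0$ at all minimizers, by (F2).

Take a minimizer with $u_j=u_1$. There $J_{j2}=J_{12}$ and $J_{jk}=J_{1k}$. Stationarity in $u_1$ and $u_j$ reads
$$J_{12}+\pi_kJ_{1k}=0,\qquad\pi_jJ_{12}+\pi_{jk}J_{1k}=0.$$
The determinant $\pi_{jk}-\pi_j\pi_k$ is non-zero, so $J_{12}=J_{1k}=0$.

Every top action $i$ ties with label 1 at some minimizer. By (F2), $J_{ik}=0$ whenever $\pi_{ik}>0$. Stationarity in $u_k$ then gives $J_{2k}=0$. By (F3),
$$\Lambda(u_1-u_2)=t,\qquad\Lambda(u_2-u_k)=t',\qquad\Lambda(u_1-u_k)=t+t'.$$

For $t>0$, let $h(t)=\min\{d:\Lambda(d)=t\}$. This function is positive and increasing, and $h(t)$ is the only preimage of $t$ for all but countably many $t$. So $h(t+t')=h(t)+h(t')$ almost everywhere. Lemma A.3 gives $h(t)=\tau t$ almost everywhere, with $\tau>0$. By continuity and oddness, $\Lambda(t)=t/\tau$ for all $t$. This completes the proof of Theorem 6.2. ∎

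### E.4 A Positive Gap

Take $\psi(t)=(1-t)_+^2$ and rewards $(2/3,1/3,1)$, with the single expert present with probability $1/2$. This law is pairwise independent.

A zero gap would give a common minimizer of both team risks. There $J_{12}=0$, and hence $J_{13}=J_{23}=0$. For this loss, $J_{ab}=0$ means $u_a-u_b=(s_a-s_b)/(s_a+s_b)$. We would need $u_3-u_1=1/5$, $u_1-u_2=1/3$ and $u_3-u_2=1/2$, which is impossible. The gap is therefore positive, although Theorem 6.3 applies.
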